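# A Short Proof that Distant Outliers Control Neighbour Joining

Claude

*Autonomous unpublished manuscript*

## Abstract

Rooting a phylogeny with an outgroup presumes that the added taxa leave the ingroup tree intact. Ackerman, Brown and Loker proved that neighbour joining offers no such guarantee: one arbitrarily distant outlier can alter the tree of any ingroup with $m\ge 5$ taxa, and $m$ outliers can replace it with any tree we choose.

We derive both results from one short argument. A join can be forced by lowering a single distance between the two clusters involved, and this has no influence on later joins. We can therefore arrange a whole sequence of joins by working from the last to the first. The proof is self-contained and needs no estimates. It also shows that $\lfloor m/2\rfloor+2$ outliers suffice, however ties are broken.

## 1 Introduction

We revisit the effect of distant taxa on the tree built by neighbour joining (NJ). Suppose that we add a reptile to a sample of mammals in order to locate the root of the mammalian tree. If the mammals are rearranged as a result, then the root we have found belongs to a different tree. One might hope to avoid this by choosing a more remote outgroup.

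Ackerman, Brown and Loker [1] showed that this remedy works for linkage-based algorithms such as UPGMA, and that it fails completely for NJ. Our subject is the result on NJ, which has two parts. A single outlier, as distant as we like, can change the ingroup tree [1, Theorem 4]. With one outlier for each ingroup taxon, the ingroup tree can be prescribed arbitrarily [1, Theorem 5].

Following NJ forward is laborious, because after each join we must check that the updated distances still produce the next join. We instead fix the desired joins first, and choose the distances in reverse order. If we use the averaging form of NJ, then the distance between two taxa is forgotten as soon as they share a cluster. Thus, the distance that we adjust to force a join cannot disturb the later joins, which have already been arranged.

Section 4 carries out this argument. In Section 5, each of the two theorems follows by listing the joins that we want.

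## 2 Previous work

Holland, Penny and Hendy [7] observed in simulations that outgroups can disrupt the ingroup tree. The only earlier proofs of the two theorems that we know of are those in [1]. For one outlier, that paper estimates the selection criterion for every type of pair through two iterations. For $m$ outliers, it uses a separate construction with two large parameters, tracks the distances through $m$ joins, shows that the result is close to a tree metric, and applies Atteson's robustness theorem [2]. We retain from [1] the idea of first joining outliers to ingroup taxa, as well as the two joins used for a single outlier. We need neither the estimates, nor Atteson's theorem, nor the consistency of NJ on tree metrics.

Two of our ingredients are standard, and we prove both where they are used. Lemma 1 is the shifting lemma, combined with the equivalence of the two usual update rules. It goes back to Gascuel [5]; see also Mihaescu, Levy and Pachter [8, Section 2]. The coefficients with which one distance enters the selection criterion are recorded by Eickmeyer and Yoshida [4, Section 2.2].

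Two other constructions are related to ours. Haws, Hodge and Yoshida [6] build inputs on which NJ makes its joins in a prescribed order. They are free to choose the whole matrix, while we must preserve the ingroup distances. Cueto and Matsen [3, Lemma 3.3] use distances of widely separated magnitudes to show that one added taxon can impose any caterpillar tree under balanced minimum evolution.

## 3 Preliminaries

A *table* over a finite set is a symmetric real matrix, indexed by that set, with zero diagonal. A *distance function* is a table with no negative entries. As in [1], the triangle inequality is not required. A *data set* $(X,d)$ is a finite set with a distance function over it. Throughout, the ingroup $X$ and the set of outliers $O$ are disjoint.

**Definition 1** (Dendrogram). *A* dendrogram *of $Y$ is a rooted binary tree whose leaves are the elements of $Y$. Its* restriction *to $X\subseteq Y$ is the smallest subtree connecting $X$, rooted at the lowest common ancestor of $X$, with all nodes that have one child suppressed.*

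Suppressing the root of a dendrogram gives its *unrooted topology*. In either kind of tree, a *cherry* is a pair of leaves with a common neighbour.

NJ [9, 10] maintains a partition of the taxa into clusters, initially singletons, and a table $d$ over the clusters. When there are $n$ clusters, it selects distinct clusters $A,B$ that minimize

$$Q_d(A,B)=(n-2)\,d(A,B)-\sum_C d(A,C)-\sum_C d(B,C). \tag{1}$$

It *joins* them, replacing them with $A\cup B$, and for every other cluster $C$ sets

$$d(A\cup B,C)=\tfrac12\,[\,d(A,C)+d(B,C)-d(A,B)\,]. \tag{2}$$

(In [1], the term $d(A,B)$ in (2) is written as the sum of two branch lengths.) This is repeated until one cluster remains. The resulting sequence of joins is a *run*, and it defines a dendrogram whose root is the last join. Because of ties, an input may have several runs. Our constructions work for all of them.

*Averaging NJ* is the same procedure with (2) replaced by

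$$d(A\cup B,C)=\tfrac12\,[\,d(A,C)+d(B,C)\,]. \tag{3}$$

Both procedures make sense for tables with negative entries.

**Definition 2** (Outlier volatility [1]). *An algorithm is* outlier volatile *if, for every sufficiently large data set $(X,d)$ and every $c>0$, we can add one taxon at distance at least $c$ from all of $X$ so that the new output, restricted to $X$, has a different unrooted topology from the output on $(X,d)$.*

## 4 Joins can be forced in reverse order

We first recall that NJ does not notice when a constant is added to all distances from one taxon. This lets us work with the averaging rule, and postpone making the outliers distant until the end.

**Lemma 1** (Shifting [5, 8]). *Let $d$ and $\delta$ be tables over $Y$ such that $d(y,z)=\delta(y,z)+s_y+s_z$ for all $y\ne z$, where the $s_y$ are real numbers. Then every run of NJ on $d$ is a run of averaging NJ on $\delta$.*

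*Proof.* Suppose that the two procedures have the same $n$ clusters, and that their tables satisfy $d(A,B)=\delta(A,B)+s_A+s_B$ for all $A\neq B$. This holds at the start. Let $S=\sum_C s_C$. The row sum of $A$ in $d$ equals its row sum in $\delta$ plus $(n-2)s_A+S$, so (1) gives $Q_d=Q_\delta-2S$. Hence the pair $A,B$ selected by NJ may also be selected by averaging NJ. By (2) and (3), the relation between the tables persists after this join, with $s_{A\cup B}=\frac12[s_A+s_B-d(A,B)]$. □

**Definition 3** (Schedule). *A* schedule *on $X\cup O$ is a sequence of joins $(A_1,B_1),\dots,(A_r,B_r)$, starting from the singletons, each of which joins two clusters present at that time. A join is* mixed *if one of its clusters contains an element of $X$ and the other contains an element of $O$.*

A mixed join has a distance across it that we are free to choose. One such distance per join is all that we need.

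**Lemma 2** (Forcing). *Let $(X,d)$ and $(O,d')$ be data sets, let $c>0$, and fix a schedule of $r\le |X|+|O|-4$ mixed joins. Then there is a distance function $d^*$ over $X\cup O$ such that*

1. *$d^*$ extends $d$, and equals $d'$ plus a positive constant on pairs of distinct outliers;*
2. *every outlier is at distance at least $c$ from every other taxon;*
3. *every run of NJ on $d^*$ begins with the schedule.*

*Proof.* Start with any table $\delta$ over $X\cup O$ that extends $d$ and $d'$. Let $\delta_i$ be the table obtained from $\delta$ by performing the first $i-1$ scheduled joins with rule (3), whether or not they minimize $Q$. By induction on $i$, for distinct clusters $A,B$ at this stage,

$$\delta_i(A,B)=\sum_{a\in A,\;b\in B}2^{-h_i(a)-h_i(b)}\,\delta(a,b), \tag{4}$$

where $h_i(y)$ counts how many of those $i-1$ joins involve the cluster containing $y$.

For each $i$, pick $a_i\in A_i$ and $b_i\in B_i$, one in $X$ and the other in $O$. Consider the effect of lowering $\delta(a_i,b_i)$.

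- *It can force join $i$.* By (4), the only distance in $\delta_i$ that changes is $\delta_i(A_i,B_i)$, and we can lower it by any amount $t>0$. There are $n=|X|+|O|-i+1\ge5$ clusters at this stage. By (1), $Q_{\delta_i}(A_i,B_i)$ falls by $(n-4)t$, while the value of every other pair rises by $t$ or stays the same. For large $t$, the pair $A_i,B_i$ is the unique minimizer.
- *It changes no table $\delta_j$ with $j>i$.* At those stages $a_i$ and $b_i$ share a cluster, so $\delta(a_i,b_i)$ does not occur in (4).

Force the joins in this way in the order $i=r,r-1,\dots,1$. No step disturbs the joins already forced. Thus, every run of averaging NJ on the final table $\delta$ begins with the schedule. Only entries between $X$ and $O$ have been modified.

Finally, set $d^*(y,z)=\delta(y,z)+s_y+s_z$ for $y\ne z$, where $s_y=0$ on $X$ and $s_y=s$ on $O$. For sufficiently large $s>0$, this is a distance function satisfying properties 1 and 2. Lemma 1 gives property 3. □

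## 5 Distant outliers control the ingroup topology

We begin with a single outlier, recovering Theorem 4 of [1].

**Theorem 1.** *Let $(X,d)$ be a data set with $|X|\ge5$, let $a,b\in X$ be distinct, and let $c>0$. We can add one outlier, at distance at least $c$ from all of $X$, so that $\{a,b\}$ is a cherry in the restriction to $X$ of every NJ output. In particular, NJ is outlier volatile.*

*Proof.* Let $O=\{o\}$. Join $\{o\}$ to $\{a\}$, and then $\{o,a\}$ to $\{b\}$. Both joins are mixed and $2\le|X|+1-4$, so Lemma 2 forces them. Then $\{a,b\}$ is a cherry of the restriction to $X$, and of its unrooted topology. For volatility, choose $a,b$ that do not form a cherry in the unrooted topology of the output on $(X,d)$. Such a pair exists because each leaf lies in at most one cherry. □

We now turn to arbitrary topologies. Theorem 5 of [1] is the case $|O|=m$ of the following statement.

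**Theorem 2.** *Let $(X,d)$ be a data set with $m$ taxa, let $D$ be any dendrogram of $X$, and let $k\le\lfloor m/2\rfloor$ be its number of cherries. Let $(O,d')$ be any data set with $|O|\ge\min(m,k+2)$, and let $c>0$. Then there is a distance function $d^*$ over $X\cup O$, with properties 1 and 2 of Lemma 2, such that every NJ output on $d^*$, restricted to $X$, is $D$.*

*Proof.* If $m\le2$, then $X$ has only one dendrogram, and any $d^*$ with properties 1 and 2 will do. Otherwise $k+2\le m$, so $|O|\ge k+2$. Use the following schedule.

1. For each cherry of $D$, join one of its two leaves to an unused outlier.
2. Visit the $m-2$ internal nodes of $D$ other than the root, children before parents. At node $v$, join the two clusters that contain the leaf sets of the two children of $v$.

The joins in step 1 are mixed. So is the join at $v$ in step 2: both clusters meet $X$, and at least one contains an outlier, because the subtree of $D$ at $v$ has a cherry. There are $k+m-2\le m+|O|-4$ joins in all, so Lemma 2 forces them.

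After these joins, exactly two clusters meet $X$. Their trees, restricted to the ingroup taxa, are the two subtrees below the root of $D$. Whichever way the run continues, its dendrogram restricted to $X$ is therefore $D$. □

Theorem 2 includes the additional features noted in [1]. The outliers are arbitrarily far from each other as well as from the ingroup. Their internal distances can also be additive, that is, given by path lengths in a tree, with any topology. Indeed, if $d'$ is additive, then adding a positive constant to it only lengthens the pendant edges.

Although neither theorem requires it, the two spare outliers can be dropped if we only want the unrooted topology of $D$. Suppose that we allow $r=|X|+|O|-3$ in the proof of Lemma 2. The last scheduled join then has $n=4$. Lowering its distance raises four values of $Q$, and fixes those of the scheduled pair and the complementary pair. Thus, we can force NJ to join one of these two pairs, and both choices give the same unrooted tree. For $m\ge4$ and $|O|=k$, we apply this to the schedule of Theorem 2 with its last join omitted. That schedule leaves three clusters, whose trees determine the unrooted topology of $D$. In particular, a single outlier can impose any caterpillar ($k=1$), which is the analogue for NJ of [3, Lemma 3.3].

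## 6 Conclusions

The sensitivity of neighbour joining to distant outliers comes from three facts. A single distance can force a join, that distance is forgotten once the join is made, and moving a taxon uniformly away from the others changes no decision. Together they give both theorems of [1] on NJ, with about half as many outliers in the second.

Like the distances constructed in [1], ours may violate the triangle inequality. The argument does not determine how much control the outliers retain when the whole input must be a metric.
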